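# The Price of State Uncertainty: A Sharp Exponential Rate for Robust Safety of Integrator Chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust Control Barrier Functions (R-CBFs) keep a compact set safe when the state estimation error is below a threshold. We ask how far this threshold can be raised if both the safe set and the controller may be redesigned. For a chain of $r\ge2$ integrators with unconstrained inputs, let $\delta_r^\star$ be the supremum of the Euclidean error bounds under which some subset of the unit ball with nonempty interior can be kept invariant. We prove that
$$\frac{\theta^{-r}}{4\sqrt r}\le\delta_r^\star\le 9r\,\theta^{-r},\qquad \theta=\mathrm e^{2G/\pi}=1.7916\ldots,$$
where $G$ is Catalan's constant. The upper bound covers nonconvex sets and nonlinear controllers that have memory and know the error bound. The lower bound is achieved by a quadratic R-CBF. The main tool is a volume obstruction, which also applies to nonlinear systems with a constant input matrix, a drift of nonnegative divergence, and actuation errors.

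## 1 Introduction

Control Barrier Functions (CBFs) [2] certify safety through an inequality in the state, while an implemented controller only receives an estimate of that state. Nanayakkara, Ames and Tabuada [1] address this mismatch with R-CBFs. Under a compactness assumption, their controllers preserve the safe set up to an error threshold $\epsilon_1$, and an inflated set up to a second threshold $\epsilon_2$. They observe that stronger robustifying terms can lower these thresholds. It is natural to ask whether another tuning, another barrier, or another method could do much better.

Two lines of earlier work bear on this question.

The first improves the synthesis. It includes measurement-robust CBFs [3], online tuning of R-CBFs [4], exact convex reformulations of the robust constraint [5], and recursive CBFs [6]. These works give sufficient conditions, or feasibility tests for a given barrier. They do not bound what is achievable over all safe sets.

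The second studies limitations of feedback. Freeman [7] showed that global stabilizability does not imply global robustness of static feedback to sensor errors, and Fah [8] showed that time-varying feedback removes this problem for scalar control affine systems. Integrator chains are known to exhibit peaking [9] and exponential hardness in learning [10]. Closest to our estimates are the sharp inequalities for derivatives on the half-line of Kalyabin [11] and of Lunev and Oridoroga [12]. The constant $\theta$ and the spectral factorization that produces it belong to that literature and are not new here.

Such inequalities identify small initial states from which every trajectory becomes large. This does not settle our question, because a designer could exclude those states by choosing a thin or curved safe set. Our main step is to show that measurement errors rule out this remedy.

The contributions are: 1) a volume obstruction that forces bounded safe sets to be thick in the input directions; 2) the exact exponential rate of the best error threshold for integrator chains, with an R-CBF that attains it; 3) an exponential separation, for these chains, between continuous static feedback and feedback with memory. To our knowledge, this rate has not been determined before.

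Section 2 fixes the definitions, Section 3 proves the results, and Section 4 compares them with existing approaches.

## 2 Preliminaries and Background

### 2.1 Notation

Norms and balls are Euclidean, and matrices carry the induced norm. We write
$$G=\int_1^\infty\frac{\log\omega}{1+\omega^2}\,d\omega,\qquad \theta=\mathrm e^{2G/\pi}.$$

A vector $\nu$ is a *proximal normal* to a compact set $\Sigma$ at $x\in\Sigma$ if, for some $C\ge0$, we have $\nu^\top(x'-x)\le C\|x'-x\|^2$ for all $x'\in\Sigma$. If a function that is smooth near $\Sigma$ attains its maximum over $\Sigma$ at $x$, then its gradient at $x$ is a proximal normal, by Taylor's formula.

### 2.2 Background

We study systems of the form:
$$\dot x=f(x)+B(u+d),\qquad \hat x=x+e,\tag{1}$$
where $f:\mathbb R^n\to\mathbb R^n$ is smooth and $B\in\mathbb R^{n\times m}$ has rank $m\ge1$. The measurement error $e$ and the actuation error $d$ are piecewise continuous, with $\|e(t)\|\le\delta$ and $\|d(t)\|\le\bar d$. Throughout, $\delta>0$.

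The *integrator chain* of order $r\ge2$ is the special case:
$$\dot x_1=x_2,\quad\ldots,\quad\dot x_{r-1}=x_r,\quad \dot x_r=u+d,\qquad x_j\in\mathbb R^m.\tag{2}$$
Here $f(x)=Ax$, with $\operatorname{tr}A=0$, $B^\top A=0$ and $B^\top B=I$.

**Definition 1.** A *controller* is a collection of pairs $(\hat x,u)$ of bounded measurable signals, each pair defined on some interval $[0,T]$, that is closed under restriction to shorter intervals $[0,\tau]$. A *closed-loop solution* is a solution of (1) whose pair $(x+e,u)$ belongs to this collection.

**Definition 2.** A set $S$ is *$(\delta,\bar d)$-safe* if some controller has the following property. For every $x(0)\in S$, every $T>0$ and all admissible errors, a closed-loop solution exists on $[0,T]$, and every such solution remains in $S$. We say *$\delta$-safe* when $\bar d=0$.

**Remark 1.** Definition 1 includes static, time-varying, sampled and dynamic feedback. The controller may depend on $\delta$, $\bar d$ and $S$, but it learns about the particular trajectory only through $\hat x$.

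We will use the Bony–Brezis invariance theorem [13] in the following form.

**Lemma 1.** *Let $X$ be a locally Lipschitz vector field defined near a compact set $\Sigma$. If $\nu^\top X(x)\le0$ for every $x\in\Sigma$ and every proximal normal $\nu$ at $x$, then $\Sigma$ is forward invariant under $X$.*

The constant $\theta$ enters through the polynomial:
$$c(s)=\prod_{k=1}^{r-1}\big(s-i\mathrm e^{i\pi k/r}\big).$$

**Lemma 2.** *The polynomial $c$ is Hurwitz and has positive coefficients. For all $\omega\in\mathbb R$:*
$$|c(i\omega)|^2=\sum_{j=0}^{r-1}\omega^{2j},\qquad |c(1+i\omega)|\ge c(1),\qquad \theta^{r-1}\le c(1)\le\frac{\theta^r}{\sqrt2}.$$

**Proof.** The roots lie on the unit circle, have negative real parts, and are closed under conjugation. Thus $c$ is a product of factors $s^2+2as+1$ with $a>0$, and possibly $s+1$. Factoring over the roots of unity gives $|c(i\omega)|^2=(\omega^{2r}-1)/(\omega^2-1)$.

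At $s=1+i\omega$, a quadratic factor has squared modulus $\beta^2+\beta(\beta-2)\omega^2+\omega^4$, where $\beta=2+2a$. This is smallest at $\omega=0$, and so is $|2+i\omega|$. Hence $|c(1+i\omega)|\ge c(1)$.

For a polynomial $P$ with no roots in the open right half-plane, Poisson's formula reads:
$$\log|P(1)|=\frac1\pi\int_{\mathbb R}\frac{\log|P(i\omega)|}{1+\omega^2}\,d\omega.$$
With $M(\omega)=\max\{1,|\omega|\}$ in place of $|P(i\omega)|$, the right side equals $\log\theta$. For $P=c$ we have $|P(i\omega)|\ge M^{r-1}$, so $c(1)\ge\theta^{r-1}$. For $P=(s^2+1)c^2$ we have $|P(i\omega)|=|1-\omega^{2r}|\le M^{2r}$, so $2c(1)^2\le\theta^{2r}$. ∎

### 2.3 Robust Control Barrier Functions

For a continuously differentiable $h$, let $S_\xi=\{x:h(x)\ge-\xi\}$, $L_fh=\nabla h^\top f$ and $L_gh=\nabla h^\top B$. A feedback $k$ satisfies the *R-CBF inequality* of [1] if, for all $x$:
$$L_fh(x)+L_gh(x)k(x)+\alpha(h(x))\ge\rho(\|L_gh(x)\|).\tag{3}$$
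Here $\alpha$ is of extended class $\mathcal K_\infty$ and $\rho$ is a robustness function, such as $\rho(y)=\gamma_1y+\gamma_2y^2$ with $\gamma_1,\gamma_2>0$. With unconstrained inputs, $h$ is an R-CBF when $L_fh+\alpha(h)>0$ wherever $L_gh=0$.

Suppose that $k$ is continuous and satisfies (3), and that $S_\beta$ is compact for some $\beta>0$. Then [1, Theorem 2] provides thresholds $\epsilon_1<\epsilon_2$. Under $u=k(\hat x)$, the set $S_0$ is invariant for $\delta\le\epsilon_1$, and some $S_\xi\subseteq S_\beta$ with $\xi>0$ is invariant for $\epsilon_1<\delta\le\epsilon_2$. If $k$ has Lipschitz constant $\mathcal L_k$ and $\rho$ is quadratic as above, then [1, Corollary 1] certifies $S_0$ for $\delta\le\gamma_1/\mathcal L_k$.

## 3 Main Result

Scaling up a safe set of (2) scales up the error it tolerates, so we normalize its size.

**Problem.** For the chain (2), determine the supremum $\delta_r^\star$ of all $\delta$ for which the closed unit ball contains a $\delta$-safe set with nonempty interior.

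We will prove that, for every $r\ge2$ and every number of inputs $m$:
$$\frac{\theta^{-r}}{4\sqrt r}\le\delta_r^\star\le9r\,\theta^{-r}.\tag{4}$$
Section 3.1 shows that a safe set contains a long connected piece in the input directions. Section 3.2 uses two points of this piece to obtain the upper bound. Section 3.3 constructs the R-CBF.

Since no regularity of $S$ is assumed, we work with $\Sigma=\overline{\operatorname{int}S}$ and use the following fact.

**Lemma 3.** *Let $O\subseteq\mathbb R^n$ be open and let $\Phi:O\to\mathbb R^n$ be a continuous open map. If $\Phi(O\cap S)\subseteq S$, then $\Phi(O\cap\Sigma)\subseteq\Sigma$.*

**Proof.** The map sends $O\cap\operatorname{int}S$ into $\operatorname{int}S$, and $O\cap\operatorname{int}S$ is dense in $O\cap\Sigma$. ∎

### 3.1 A Volume Obstruction

We call $\Sigma_x=\Sigma\cap(x+\operatorname{Im}B)$ the *input slice* through $x$. Feedback can contract volume only by varying along these slices. If they are too short to be resolved, the feedback can be replaced by one that does not vary along them.

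**Theorem 1.** *Let $S$ be a bounded $(\delta,\bar d)$-safe set with nonempty interior. Suppose that either:*

1. *$\operatorname{div}f\ge0$ on $\Sigma$ and $\bar d>0$; or*
2. *the system is the chain (2), with any $\bar d\ge0$.*

*Then some input slice has a connected component that is contained in no open ball of radius $\delta$.*

**Proof.** Suppose that every component of every slice lies in an open ball of radius $\delta$. Since the components are compact, each one lies in an open ball of smaller radius.

*Step 1: one constant input for each small ball.* Let $U$ be an open ball that meets $\Sigma$, with center $z$ and radius less than $\delta$. We claim that there is $u_U\in\mathbb R^m$ such that:
$$\nu^\top\big(f(x)+Bu_U\big)\le-\bar d\,\|B^\top\nu\|\tag{5}$$
for every $x\in U\cap\Sigma$ and every proximal normal $\nu$ to $\Sigma$ at $x$.

Choose $x_0\in U\cap S$. Run the closed loop on $[0,1]$ from $x_0$, with $e\equiv z-x_0$ and $d\equiv0$. This produces a pair $(\hat x,u)$ in which $\hat x$ is continuous and $\hat x(0)=z$.

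Keep this input $u$, fix a constant $d$ with $\|d\|\le\bar d$, and let $\Phi_t(x)$ be the solution of (1) from $x$. Since $u$ is bounded, there is $\tau>0$ such that $\|\Phi_t(x)-\hat x(t)\|\le\delta$ for all $x\in U$ and $t\le\tau$. Each of these trajectories is therefore a closed-loop solution with the same estimate $\hat x$. It follows that $\Phi_t(U\cap S)\subseteq S$, and Lemma 3 gives $\Phi_t(U\cap\Sigma)\subseteq\Sigma$.

Let $u_U$ be a limit point of $t^{-1}\int_0^tu$ as $t\downarrow0$. It does not depend on $x$ or $d$. The proximal inequality gives $\nu^\top(\Phi_t(x)-x)\le O(t^2)$. Dividing by $t$ and passing to the limit yields $\nu^\top(f(x)+Bu_U+Bd)\le0$. Maximizing over $d$ proves (5).

*Step 2: a partition of unity that is flat along the slices.* Let $\pi$ be the orthogonal projection onto $(\operatorname{Im}B)^\perp$. Fix $x\in\Sigma$, and let $U$ be an open ball of radius less than $\delta$ that contains the component of $x$ in $\Sigma_x$.

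In a compact metric space, a component is the intersection of the closed and open sets containing it. By compactness, there is a set $Z$, closed and open in $\Sigma_x$, with $x\in Z\subset U$. Choose a smooth $\chi\ge0$, compactly supported in $U$, that equals $1$ near $Z$ and $0$ near $\Sigma_x\setminus Z$.

The compact set $\Sigma\cap\operatorname{supp}\nabla\chi$ misses $\Sigma_x$, so its image under $\pi$ misses $\pi x$. Choose a smooth $\kappa\ge0$ that vanishes on this image and has $\kappa(\pi x)=1$. Then $\psi=\chi\cdot(\kappa\circ\pi)$ is supported in $U$, is positive at $x$, and satisfies:
$$B^\top\nabla\psi=(\kappa\circ\pi)\,B^\top\nabla\chi=0\quad\text{on }\Sigma.$$

Finitely many such functions $\psi_i$, with balls $U_i$, have a positive sum near $\Sigma$. On this neighborhood define:
$$\phi_i=\frac{\psi_i}{\sum_j\psi_j},\qquad u_i=u_{U_i},\qquad X=f+\sum_i\phi_iBu_i.$$
On $\Sigma$ we have $B^\top\nabla\phi_i=0$, and hence $\operatorname{div}X=\operatorname{div}f\ge0$.

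*Step 3: volume forces tangency.* By (5) and Lemma 1, the flow $\varphi_t$ of $X$ maps $\Sigma$ into itself for $t\ge0$. By Liouville's formula, $\varphi_t(\Sigma)$ has at least the volume of $\Sigma$. Thus $\Sigma\setminus\varphi_t(\Sigma)$ is a relatively open subset of $\Sigma$ with zero volume. It is empty, because $\Sigma$ is the closure of an open set.

Trajectories through $\Sigma$ therefore stay in $\Sigma$ in backward time as well. This gives $\nu^\top X(x)\ge0$ for every proximal normal $\nu$ at $x$. Comparing with (5), we obtain:
$$\bar d\,\|B^\top\nu\|=0,\qquad \nu^\top\big(f(x)+Bu_i\big)=0\ \text{ whenever }\phi_i(x)>0.\tag{6}$$

*Step 4: contradiction.* Since $\Sigma$ has interior points, there is $w\in\mathbb R^m$ for which the maximum of $w^\top B^\top x$ over $\Sigma$ is positive. Let $x^*$ be a maximizer. Then $Bw$ is a proximal normal at $x^*$, and $B^\top Bw\ne0$. If $\bar d>0$, this contradicts (6).

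For the chain, let $x(t)=\varphi_t(x^*)$. The function $w^\top B^\top\varphi_{-t}(\cdot)$ attains its maximum over $\Sigma$ at $x(t)$. Its gradient $\nu(t)$ at that point is a proximal normal, and it solves the adjoint equation:
$$\dot\nu=-DX^\top\nu=-A^\top\nu-\sum_i(\nu^\top Bu_i)\nabla\phi_i,\qquad\nu(0)=Bw.$$
If $\phi_i(x(t))=0$, then $\nabla\phi_i(x(t))=0$, because $\phi_i\ge0$. For all other $i$, (6) gives $\nu^\top Bu_i=-\nu^\top Ax$. The sum thus equals $-(\nu^\top Ax)\sum_i\nabla\phi_i=0$.

Since $A^\top B=0$, we conclude that $\nu(t)\equiv Bw$. Then (6) gives $w^\top\dot x_r=\nu^\top X=0$, so $w^\top x_r(t)$ is a positive constant. Hence $w^\top x_{r-1}(t)$ is unbounded, which contradicts $x(t)\in\Sigma$. ∎

**Remark 2.** The radius $\delta$ in case 1 is optimal. For $\dot x=u+d$, the feedback $u=-\gamma\hat x$ preserves the ball of radius $\delta+\bar d/\gamma$ for every $\gamma>0$. The assumption $\bar d>0$ is also needed in case 1, since an unforced harmonic oscillator preserves arbitrarily small discs.

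### 3.2 Measurement Errors

We now follow two states of the same slice. They can be made to receive the same input until their difference is of order $\delta$. We show that, for a suitable pair, no later input can keep this difference small.

**Theorem 2.** *Every bounded $\delta$-safe set $S$ of the chain (2) with nonempty interior satisfies:*
$$\operatorname{diam}S\ \ge\ \sqrt{\frac2{\mathrm e}}\;\frac{c(1)}{2r-1}\,\delta\ \ge\ \frac{2\,\theta^r}{9r}\,\delta.$$

**Proof.** Let $D=\operatorname{diam}\Sigma\le\operatorname{diam}S$, and define:
$$\lambda=\frac1{2r-1},\qquad E(t)=\frac{t^{r-1}}{(r-1)!},\qquad N(t)^2=\sum_{j=0}^{r-1}\Big(\frac{t^j}{j!}\Big)^2.$$
For a unit vector $w$ we have $\|\mathrm e^{At}Bw\|=N(t)$. This function is increasing, and $N(0)=1$.

*Step 1: a common input.* For $z\in\mathbb R^n$ and $T>0$, consider the open set:
$$O=\{x:\|\mathrm e^{At}(x-z)\|<\delta\ \text{ for all }t\in[0,T]\}.$$
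If $O$ meets $\Sigma$, choose $x_0\in O\cap S$ and run the closed loop with $e(t)=\mathrm e^{At}(z-x_0)$. Let $u$ be the resulting input.

From any other $x\in O\cap S$, the same input and the error $\mathrm e^{At}(z-x)$ produce the same estimate, and hence a closed-loop solution. By Lemma 3, $u$ keeps every point of $O\cap\Sigma$ inside $\Sigma$ on $[0,T]$. Taking $z\in\Sigma$ and repeating, we also see that every point of $\Sigma$ starts a trajectory that stays in $\Sigma$ forever.

*Step 2: two trajectories.* By Jung's theorem, a set of diameter $D_0$ lies in a closed ball of radius $D_0/\sqrt2$. The component given by Theorem 1 therefore has diameter at least $\sqrt2\,\delta$. Being connected, it contains pairs of points at every smaller distance.

Fix $0<\ell<\sqrt2\,\delta$ and $T>0$. Choose two points of the component whose difference is $\eta Bw$, where $\|w\|=1$ and $\eta=\ell/N(T)$. Apply Step 1 with $z$ equal to their midpoint. We obtain trajectories $x,x'$ that stay in $\Sigma$ for all $t\ge0$ and share their input on $[0,T]$. The scalar function $v=w^\top(x_1-x_1')$ satisfies:
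$$v=\eta E\ \text{ on }[0,T],\qquad \sum_{j=0}^{r-1}|v^{(j)}(t)|^2\le D^2\ \text{ for all }t\ge0.\tag{7}$$

*Step 3: an energy inequality.* Let $q(s)=c(s-\lambda)$. By Lemma 2, on the line $s=\lambda+i\omega$ we have:
$$|q(s)|^2=\sum_{j<r}\omega^{2j}\le\sum_{j<r}|s|^{2j}.$$
Since $v^{(j)}(0)=0$ for $j\le r-2$, the Laplace transform of $v^{(j)}$ is $s^j$ times that of $v$, for $j\le r-1$. Plancherel's theorem on this line and (7) give:
$$\int_0^\infty\mathrm e^{-2\lambda t}\,\big|q(\tfrac d{dt})v\big|^2dt\le\int_0^\infty\mathrm e^{-2\lambda t}\sum_{j<r}|v^{(j)}|^2dt\le\frac{D^2}{2\lambda}.$$
Put $\sigma=q(\frac d{dt})E$, which does not depend on $T$. Restricting the left integral to $[0,T]$ yields, for every $T>0$:
$$\ell^2\int_0^T\mathrm e^{-2\lambda t}\sigma(t)^2dt\le\frac{D^2}{2\lambda}N(T)^2.\tag{8}$$

*Step 4: averaging over $T$.* Let $a_j=\int_0^\infty\mathrm e^{-2t}(t^j/j!)^2dt$. Then $a_{j+1}=\frac{2j+1}{2j+2}a_j$, and induction gives $\sum_{j<r}a_j=(2r-1)a_{r-1}$. Multiplying (8) by $2\mathrm e^{-2T}$ and integrating over $T>0$, we get:
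$$\ell^2\int_0^\infty\mathrm e^{-2(1+\lambda)t}\sigma(t)^2dt\le D^2(2r-1)^2a_{r-1}.\tag{9}$$

The Laplace transforms of $E$ and $\sigma$ are $s^{-r}$ and $q(s)s^{-r}$. On the line $s=1+\lambda+i\omega$, Lemma 2 gives $|q(s)|\ge c(1)$. By Plancherel's theorem, the integral in (9) is at least:
$$c(1)^2\int_0^\infty\mathrm e^{-2(1+\lambda)t}E(t)^2dt=\frac{c(1)^2a_{r-1}}{(1+\lambda)^{2r-1}}\ge\frac{c(1)^2a_{r-1}}{\mathrm e}.$$
Thus $D\ge\ell\,c(1)/(\sqrt{\mathrm e}\,(2r-1))$. Letting $\ell\uparrow\sqrt2\,\delta$ proves the first inequality. The second follows from $c(1)\ge\theta^{r-1}$ and $\sqrt{2\mathrm e}\,\theta<9/2$. ∎

A subset of the unit ball has diameter at most $2$, which gives the upper bound in (4). Theorem 2 also limits both thresholds of [1]. For the chain, if $S_\beta$ lies in a ball of radius $R$, then:
$$\epsilon_1<\epsilon_2\le9r\,\theta^{-r}R$$
for every choice of $h$, $\alpha$, $\rho$ and $k$.

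### 3.3 A Matching R-CBF

**Theorem 3.** *For the chain (2) there are an R-CBF $h(x)=1-x^\top Qx$ with $Q\succeq I$, and a feedback $k(x)=Kx$ with $\|K\|\le4\theta^r$, that satisfy (3) with:*
$$\alpha(s)=\frac{2s}r,\qquad\rho(y)=\frac y{\sqrt r}+\frac{y^2}8.$$
*Let $R_\delta=4\sqrt r\,\theta^r\delta$. Under $u=k(\hat x)$ and $d=0$:*

1. *if $R_\delta\le1$, the set $S_0$ is forward invariant and globally asymptotically stable, and lies in the unit ball;*
2. *if $R_\delta>1$, the set $S_\xi$ with $\xi=R_\delta^2-1$ is forward invariant and globally asymptotically stable, and lies in the ball of radius $R_\delta$.*

**Proof.** First take $m=1$. Let $\mu=1/r$ and $p(s)=(s+1)c(s)$. Choose $K$ so that $A+BK$ has characteristic polynomial $p(s+\mu)$. The entries of $-K$ are the non-leading coefficients of this polynomial, and they are positive. By Lemma 2:
$$\|K\|\le p(1+\mu)\le(1+\mu)^rp(1)\le2\mathrm e\,c(1)\le4\theta^r.$$

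The matrix $F=A+BK+\mu I$ has characteristic polynomial $p$, so it is Hurwitz. Let $W\succ0$ be its controllability Gramian, which solves $FW+WF^\top=-BB^\top$. The entries of $(sI-F)^{-1}B$ are $(s-\mu)^j/p(s)$ for $0\le j<r$. With $\Pi(t)=\sum_{j<r}t^j$, Plancherel's theorem gives:
$$\operatorname{tr}W=\frac1{2\pi}\int_{\mathbb R}\frac{\Pi(\omega^2+\mu^2)}{(1+\omega^2)\,\Pi(\omega^2)}\,d\omega\le\frac12\mathrm e^{(r-1)\mu^2}<1.$$
Here we used $\Pi'\le(r-1)\Pi$ on $[0,\infty)$. Thus $Q=W^{-1}\succeq I$, and:
$$(A+BK)^\top Q+Q(A+BK)=-2\mu Q-QBB^\top Q.\tag{10}$$
For general $m$, replace $K$ and $Q$ by $K\otimes I_m$ and $Q\otimes I_m$. This preserves (10) and both bounds.

Let $y=\|L_gh(x)\|=2\|B^\top Qx\|$. By (10):
$$L_fh+L_gh\,Kx+2\mu h=2\mu+\frac{y^2}4=\rho(y)+\frac{(y-4\sqrt\mu)^2}8.$$
This proves (3). The expression is positive at $y=0$, so $h$ is an R-CBF.

Finally, let $V=x^\top Qx$. Under $u=K(x+e)$, (10) gives:
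$$\dot V\le-2\mu V-\frac{y^2}4+y\|K\|\delta\le-2\mu V+\|K\|^2\delta^2\le-2\mu\big(V-\max\{1,R_\delta^2\}\big).$$
Both claims follow from this inequality and $\|x\|^2\le V$. ∎

This completes the proof of (4). The lower bound is certified by [1, Corollary 1] itself, since $\gamma_1/\mathcal L_k\ge\theta^{-r}/(4\sqrt r)$.

The design does not use $\delta$. Nevertheless, whenever $R_\delta\ge1$, the diameter of its invariant set is within a factor $36r^{3/2}$ of the least diameter of any $\delta$-safe set with nonempty interior.

### 3.4 Extensions

Invariance requires safety from every point of a set. One could ask only that trajectories starting near the origin remain small. For static feedback, this weaker requirement has the same cost.

**Corollary 1.** *Apply $u=k(\hat x)$ to the chain (2), with $k$ continuous. Let $X_0$ be a nonempty set of initial states, and suppose that $X_0$ has nonempty interior or that $\bar d>0$. Then, over all closed-loop solutions from $X_0$ and all times:*
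$$\sup\|x(t)\|\ge\frac{\theta^r}{9r}\,\delta.$$

**Proof.** Let $S$ be the set of states reached from $X_0$. We may assume that it is bounded. Since $k$ is static, closed-loop solutions can be concatenated. Solutions from $S$ therefore stay in $S$, and by Peano's theorem and boundedness they exist for all time. So $S$ is $\delta$-safe.

If $X_0$ has interior points, so does $S$. If $\bar d>0$, take an error-free solution $x^0$ on $[0,1]$, and let $z(t)=\int_0^t\mathrm e^{A(t-s)}Bd(s)\,ds$. For all sufficiently small continuous $d$, the curve $x^0+z$ is a closed-loop solution with $e=-z$. By controllability, the values $z(1)$ cover a neighborhood of $0$. In both cases Theorem 2 applies. ∎

With memory, the weaker requirement is far cheaper. The construction uses a standard kernel with vanishing moments.

**Proposition 1.** *For the chain (2) and every $\varepsilon>0$, there are a linear controller with a finite memory window and a constant $C=C(r,\varepsilon)$ such that, for all initial states, all $\delta$ and $\bar d$, and all $t\ge0$:*
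$$\|x(t)\|\le(1+\varepsilon)\delta+C\big(\|x(0)\|+\bar d\big).$$

**Proof.** We first construct a smooth $\phi$, compactly supported in $(0,\infty)$, such that:
$$\int\phi=1,\qquad\int t^j\phi=0\quad(1\le j<r),\qquad\sum_{j<r}\|\phi^{(j)}\|_{L^1}\le1+\varepsilon.$$
Fix test functions on $(0,1)$ that are dual to $1,t,\ldots,t^{r-1}$. Take a nonnegative bump of integral one supported in $(0,a)$, and use these functions to cancel its higher moments. The correction tends to zero with $a$, so the result $\phi_0$ has $L^1$ norm at most $1+\varepsilon/2$ for small $a$. Now set $\phi(t)=b\,\phi_0(bt)$. This multiplies the $L^1$ norm of the $j$th derivative by $b^j$, so a small $b>0$ suffices.

Extend all signals by zero to $t<0$, and define the controller by:
$$u=\phi*u-\phi^{(r)}*\hat x_1.$$
Since $\phi$ vanishes near $0$, this determines $u$ successively in time.

Write $x_1=P+E*(u+d)$, where $P$ is the free response, a polynomial of degree less than $r$. Convolving the controller equation with $E$ gives $E*u=-\phi*(P+E*d+e_1)$. Hence:
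$$x_1=(P-\phi*P)+(E-\phi*E)*d-\phi*e_1.$$
By the moment conditions, both expressions in parentheses vanish beyond the support of $\phi$. Differentiate up to order $r-1$. The first two terms contribute at most $C(\|x(0)\|+\bar d)$ to $\|x(t)\|$, and the last contributes at most $(1+\varepsilon)\delta$. ∎

Thus, from a sufficiently small initial ball and for sufficiently small $\bar d$, memory keeps the state within $(1+2\varepsilon)\delta$ of the origin. Every continuous static feedback has a worst-case excursion of at least $\theta^r\delta/(9r)$. This is consistent with Theorem 2, because the controller with memory cannot be restarted from an arbitrary reachable state with the same guarantee.

### 3.5 Examples

**Example 1:** For $r=2$ and $m=1$, the construction of Theorem 3 gives:
$$h(x)=1-5x_1^2-4x_1x_2-4x_2^2,\qquad k(x)=-\tfrac94x_1-3x_2.$$
Direct differentiation confirms that $\dot h+h=1+(2x_1+4x_2)^2$ when $e=0$.

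The upper bound in (4) is a high-order statement, and it first drops below $1$ at $r=8$. Some values, rounded outward, are:

| $r$ | Tolerated by the R-CBF | Tolerated by no controller |
|---|---|---|
| 10 | $2.3\times10^{-4}$ | $2.7\times10^{-1}$ |
| 20 | $4.8\times10^{-7}$ | $1.6\times10^{-3}$ |
| 30 | $1.1\times10^{-9}$ | $6.9\times10^{-6}$ |

**Example 2:** A frictionless mechanical system $\dot q=\partial_pH$, $\dot p=-\partial_qH+u+d$ with smooth $H$ has a divergence-free drift. Suppose that safety requires $\|p\|\le p_{\max}$, where $p_{\max}<\delta$. By Theorem 1, no bounded set with nonempty interior that respects this limit is $(\delta,\bar d)$-safe for any $\bar d>0$. This remains true for controllers that reconstruct the momentum from past position estimates.

## 4 Comparison to Existing Approaches

The methods of [3, 4, 5] treat the error differently from [1], and can be less conservative for a given barrier. Theorem 2 applies to each of them whenever it makes a bounded set of the chain with nonempty interior $\delta$-safe. For the Problem of Section 3, none can improve on the R-CBF of Theorem 3 by more than a factor $36r^{3/2}$.

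The recursive CBFs of [6] produce sets that tolerate every level of uncertainty. For the chain, Theorem 2 shows that a set with nonempty interior can be $\delta$-safe for every $\delta$ only if it is unbounded.

Volume arguments are standard in data-rate theory [14], including for static coders [15]. There, the lower bounds come from volume growth caused by instability or disturbances. The undisturbed chain preserves volume, and Theorem 1 extracts its conclusion from this equality case. The gluing of locally valid inputs follows Artstein [16], and the link between sensor errors and convex combinations of inputs appears in Ledyaev and Sontag [17]. The additional steps here are to make the gluing flat along the input slices and to exploit the tangency that results.

Finally, the example of [7] concerns global behavior of a nonlinear plant. The limitation proved here holds on bounded sets for a controllable linear plant, and Theorem 2 allows the controller to have memory.

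## 5 Conclusion

For integrator chains with Euclidean bounds on the state and its error, the best error threshold over all safe sets with nonempty interior and all controllers is $\mathrm e^{-2Gr/\pi}$, up to polynomial factors. A quadratic R-CBF attains this rate without knowing the error bound. Memory removes the exponential amplification when invariance is relaxed to safety from a small initial set. We have not determined the polynomial factor in (4), nor the rate for norms that weight the derivatives unequally.
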